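# An Exact Worst-Case Analysis of Boosting: Only the Exponential Loss Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every convex loss defines a boosting method. Given weak learners of edge $\gamma$, the exponential loss reaches training error $\epsilon$ within $\lceil 2\ln(1/\epsilon)/\gamma^2\rceil$ rounds, whatever the sample size. This manuscript computes the corresponding worst case for every loss $g$ which has a positive continuous second derivative and vanishes at $-\infty$:

- As $\gamma\to0$, the number of rounds times $\gamma^2$ converges to an explicit integral $\tau_g(\epsilon)$. No step size rule improves on line search by more than a factor of two in $\epsilon$.
- The rate $\mathcal O(\ln(1/\epsilon)/\gamma^2)$ holds if and only if $g/g'$ and $g''/g$ are bounded on the whole line. The optimal leading constant is attained if and only if $g$ is an exponential.
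- Both characterizations remain true when every round uses the best weak learner of a fixed weak learnable instance.

## 1 Introduction

The guarantee for AdaBoost mentions neither the sample nor the hypothesis class. If each weak learner has correlation at least $\gamma$ with the labels, then $\lceil 2\ln(1/\epsilon)/\gamma^2\rceil$ rounds give training error at most $\epsilon$ (Freund and Schapire, 1997). For small $\gamma$ and $\epsilon$, no voting method improves even the leading constant (Freund, 1995).

AdaBoost is also coordinate descent on the exponential loss (Breiman, 1999), and substituting another convex loss gives another method (Mason et al., 1999; Friedman et al., 2000). What does the substitution cost? Telgarsky (2012) proved that the rate $\mathcal O(\ln(1/\epsilon))$ survives whenever $g\le\beta g'$ and $g''\le\eta g$ over the initial level set. But this level set grows with the sample size $m$, and for the logistic loss the bounds on $\beta$ and $\eta$ are exponential in $m$. That analysis does not say which losses keep a guarantee of AdaBoost's form, nor whether any of them is as fast.

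The main contribution of this manuscript is a formula which answers both questions. In the limit of small edges, the worst-case number of rounds is $\tau_g(\epsilon)/\gamma^2$, where
$$
\tau_g(\epsilon)=2\int_{\epsilon g(0)}^{g(0)}\sup\left\{\frac{\mathbb E g''(X)}{(\mathbb E g'(X))^2}\ :\ \mathbb E g(X)=\ell,\ \ \mathbb P(X\ge0)\ge\epsilon\right\}d\ell .
$$
As $\epsilon\to0$, the slowdown relative to AdaBoost tends to $(1+\rho)^2/(4\rho)$, where $\rho\in[1,\infty]$ is a condition number of the loss. This number is finite exactly when the two inequalities above hold globally, and it equals one only for exponentials.

### 1.1 Outline

Section 2 defines the round counts. Section 3 introduces the condition number through a primal description, using distributions of margins, and a dual description, using a differential inequality.

Section 4 proves the formula. Progress in one round depends on the distribution of margins, and a weak learner of small edge can steer this distribution along almost any path of decreasing risk, whatever steps are taken.

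Section 5 treats exact weak learner selection. There the margins must be steered slowly, since a hypothesis intended for another round could otherwise have the largest edge. Section 6 collects the characterizations. Three technical lemmas are proved in the appendices.

### 1.2 Related Work

The closest works are those of Duffy and Helmbold (1999) and Telgarsky (2012). The first asked which potentials yield boosting algorithms, and gave separate sufficient conditions for success and for failure. The second gave the upper bound $6\beta^2\eta\ln(1/\epsilon)/\gamma^2$ and singled out $g\le\beta g'$ as the source of fast rates. The present results supply a converse and the exact constant.

Upper bounds polynomial in $1/\epsilon$ and free of $m$ are known for bounded weightings, including the logistic one (Domingo and Watanabe, 2000; Bradley and Schapire, 2007; Telgarsky, 2013). Rates without the weak learning assumption were studied by Telgarsky (2012) and Mukherjee et al. (2013).

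Some methods lie outside the scope of this manuscript because they do not descend a fixed loss. Boost-by-majority uses time-varying weights (Freund, 1995), Barak et al. (2009) project their weights, and Alon et al. (2021) replace the vote by other aggregation rules.

Several ideas are borrowed. The view of boosting as a game on margins, and its small-edge limit, come from Freund (1995), Schapire (2001), and Freund and Opper (2002). The expression $(1+\rho)^2/(4\rho)$ is the constant in Kantorovich's (1948) analysis of steepest descent. Building a hard instance around a prescribed trajectory follows lower bounds for matching pursuit (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). The rounding in Section 4.2 is the linear algebra argument of Beck and Fiala (1981), and Section 5 uses the classical Cramér–Lundberg comparison for renewal equations.

## 2 Setup

**Definition 2.1** (Telgarsky, 2012). $\mathbb G_0$ contains the twice continuously differentiable $g:\mathbb R\to\mathbb R$ with $g''>0$ and $\lim_{x\to-\infty}g(x)=0$.

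For such a loss, $g$ and $g'$ are positive and increasing, $g'(-\infty)=0$, and $g(\infty)=\infty$. Call $g$ *exponential* if $g(x)=g(0)e^{\lambda x}$ for some $\lambda>0$. A loss $g\in\mathbb G_0$ is fixed throughout.

Random variables are finitely supported unless stated otherwise. A vector in $\mathbb R^m$ is treated as a random variable under the uniform measure on its coordinates. Define the risk, weight, and curvature
$$
L(X):=\mathbb E g(X),\qquad W(X):=\mathbb E g'(X),\qquad C(X):=\mathbb E g''(X),
$$
and set $Q(X):=C(X)/W(X)^2$.

The state of boosting is the vector $x\in\mathbb R^m$ of negated margins. Its training error is $\mathbb P(x\ge0)$, which is at most $L(x)/g(0)$. A weak learner is a vector $a\in[-1,1]^m$, whose entries are its predictions times the negated labels. It is *binary* if $a\in\{\pm1\}^m$. Its *edge* at $x$ is
$$
e(a,x):=-\mathbb E[g'(x)a]/W(x).
$$

Boosting starts from $x=0$. In each round it receives some $a$ with $e(a,x)\ge\gamma$, chooses a step $\alpha$, and moves to $x+\alpha a$. *Line search* chooses $\alpha$ to minimize $L(x+\alpha a)$. If no minimizer exists, it may take any step achieving a fraction $1-\gamma$ of the possible decrease.

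**Definition 2.2.** Each of the following counts the rounds until the error is first at most $\epsilon$, in the worst case over all $m$.

- $T_g(\gamma,\epsilon)$: steps come from line search, and weak learners are arbitrary subject to having edge at least $\gamma$.
- $T^{\rm any}_g(\gamma,\epsilon)$: weak learners must also be binary, and steps come from the best possible rule. This rule may output any real number, and may use $\gamma$, $\epsilon$, and the history.
- $T^{\rm best}_g(\gamma,\epsilon)$: a matrix $A\in[-1,1]^{m\times n}$ is fixed, with $\|A^\top\phi\|_\infty\ge\gamma\|\phi\|_1$ for all $\phi\ge0$. Each round applies line search to the column or negated column of largest edge.

The last is the routine Boost of Telgarsky (2012) on an instance with weak learning rate at least $\gamma$. Both $T^{\rm any}_g$ and $T^{\rm best}_g$ are at most $T_g$.

## 3 Condition Number of a Loss

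To second order, a binary weak learner of edge $\gamma$ changes the risk by $-\alpha\gamma W+\alpha^2C/2$. The best step therefore removes a fraction $\gamma^2W^2/(2LC)$ of the risk. For exponential losses $LC=W^2$, which suggests the first of the following two quantities.

**Definition 3.1.** Set $\kappa(g):=\sup_X L(X)C(X)/W(X)^2$. The *condition number* $\rho(g)$ is the infimum of $R/r$ over all $0<r\le R$ with
$$
g''-(r+R)g'+rRg\le0\quad\text{on }\mathbb R, \tag{3.1}
$$
and is $\infty$ if there is no such pair.

**Theorem 3.2.** $\kappa(g)=(1+\rho(g))^2/(4\rho(g))\in[1,\infty]$. Furthermore:

1. $\kappa(g)<\infty$ iff there are constants $\beta,\eta$ with $g\le\beta g'$ and $g''\le\eta g$ on $\mathbb R$;
2. $\kappa(g)=1$ iff $g$ is exponential.

*Proof.* Averaging (3.1) gives $2\sqrt{rRLC}\le C+rRL\le(r+R)W$, so $\kappa\le(r+R)^2/(4rR)$.

Conversely, suppose $\kappa<\infty$. The points $(L(X),C(X))/W(X)$ form the convex hull of the curve $(g/g',g''/g')$. This hull misses the open convex set $\{(u,v):u,v>0,\ uv>\kappa\}$. Separation provides $p,q\ge0$, not both zero, with $pu+qv\le2\sqrt{\kappa pq}$ on the hull. Points of the hull are positive, so $pq>0$. With $\lambda:=\sqrt{p/q}$,
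$$
g''-2\sqrt\kappa\,\lambda g'+\lambda^2g\le0. \tag{3.2}
$$
If $\kappa\le1$, then (3.2) makes $e^{-\lambda x}g(x)$ concave. A positive concave function on $\mathbb R$ is constant, so $g$ is exponential, and exponentials have $\kappa=1$. This proves part 2 and shows $\kappa\ge1$. Now (3.2) is (3.1) with $r,R=\lambda(\sqrt\kappa\mp\sqrt{\kappa-1})$, for which $(r+R)^2/(4rR)=\kappa$. The formula follows.

For part 1, the two inequalities give $\kappa\le\beta^2\eta$. In the other direction, (3.1) gives $rRg\le(r+R)g'$ and $g''\le(r+R)g'$. Integrating the latter from $-\infty$ gives $g'\le(r+R)g$, so $g''\le(r+R)^2g$. ∎

**Example 3.3.** The loss $e^x+e^{\rho x}$ with $\rho>1$ has condition number $\rho$. Indeed, (3.1) is an equality with $(r,R)=(1,\rho)$, and the resulting bound on $\kappa$ is attained by the constant $X$ at which $g''=\rho g$.

## 4 Round Complexity

For $\ell>\epsilon g(0)$, define
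$$
Q_\epsilon(\ell):=\sup\{Q(X):L(X)=\ell,\ \mathbb P(X\ge0)\ge\epsilon\},\qquad \tau_g(\epsilon):=2\int_{\epsilon g(0)}^{g(0)}Q_\epsilon(\ell)\,d\ell\in(0,\infty].
$$

**Theorem 4.1.** For every $g\in\mathbb G_0$ and $\epsilon\in(0,1/3)$,
$$
\lim_{\gamma\to0}\gamma^2\,T_g(\gamma,\epsilon)=\tau_g(\epsilon)\qquad\text{and}\qquad\liminf_{\gamma\to0}\gamma^2\,T^{\rm any}_g(\gamma,\epsilon/2)\ge\tau_g(\epsilon).
$$
The first limit is unchanged if weak learners must be binary.

The second statement covers shrinkage, overrelaxation, and steps tuned to $\gamma$ and $\epsilon$. The next result connects $\tau_g$ to the condition number, and adds an upper bound which needs no limit.

**Theorem 4.2.** For every $g\in\mathbb G_0$,
$$
\lim_{\epsilon\to0}\frac{\tau_g(\epsilon)}{2\ln(1/\epsilon)}=\kappa(g).
$$
If $\kappa(g)<\infty$, then for all $\gamma\le1/8$ and $\epsilon\in(0,1)$,
$$
T_g(\gamma,\epsilon)\le\left\lceil\frac{2\kappa(g)\ln(1/\epsilon)}{(1-4\gamma)\gamma^2}\right\rceil .
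$$

Before the proofs, it is worth evaluating the formula on either side of exponential growth.

**Example 4.3** (slower growth). Suppose $g/g'$ is unbounded on $[0,\infty)$, as it is for every loss of subexponential growth. Place mass $\epsilon$ at $0$, store the remaining risk in a small mass at a point where $g/g'$ is huge, and put all other mass far to the left. The last two parts have vanishing weight, so $Q_\epsilon\ge g''(0)/(\epsilon g'(0)^2)$ and $\tau_g(\epsilon)=\Omega(1/\epsilon)$.

For the logistic loss this bound is exact. There $g''=g'-(g')^2$, so every feasible $X$ has $C\le W-\epsilon/4\le W^2/\epsilon$. Hence $\tau_g(\epsilon)=2\ln(2)(1-\epsilon)/\epsilon$.

**Example 4.4** (faster growth). Suppose $h:=g'/g$ is unbounded on $[0,\infty)$. At the point $x$ where $h$ first reaches a large value, $h'\ge0$, so $g''/g'\ge h$. Mass $1/g'(x)$ at this point has risk $1/h(x)$, weight $1$, and curvature at least $h(x)$. Thus $\tau_g(\epsilon)=\infty$: the number of rounds is not $\mathcal O(1/\gamma^2)$ even for fixed $\epsilon$.

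### 4.1 Upper Bounds

The margins need not stay in a compact set, so the second-order calculation of Section 3 requires justification. A bound on $Q$ provides it, because $Q$ also controls how fast $1/W$ changes.

**Lemma 4.5.** Let $\gamma\le1/8$, $e(a,x)\ge\gamma$, $K>0$, and $s_0:=\gamma/(KW(x))$. Suppose $Q(x+sa)\le K$ for each $s\in[0,s_0]$ with $|L(x+sa)-L(x)|\le2\gamma^2/K$. Then line search decreases the risk by at least $(1-7\gamma/2)\gamma^2/(2K)$.

*Proof.* Consider the largest initial part of $[0,s_0]$ on which the condition on the risk holds. There $|\frac d{ds}W(x+sa)^{-1}|\le Q(x+sa)\le K$, so $W(x+sa)\le W(x)/(1-\gamma)$. The risk therefore moves by at most $\gamma^2/((1-\gamma)K)<2\gamma^2/K$, and this part is all of $[0,s_0]$.

The second derivative of the risk in $s$ is at most $C(x+sa)\le KW(x)^2/(1-\gamma)^2$. By Taylor's theorem,
$$
L(x)-L(x+s_0a)\ge\frac{\gamma^2}{2K}\left(2-\frac1{(1-\gamma)^2}\right)\ge\left(1-\frac{5\gamma}2\right)\frac{\gamma^2}{2K}.
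$$
Line search achieves at least a fraction $1-\gamma$ of this decrease. ∎

To apply the lemma, relax the constraints in $Q_\epsilon$:
$$
Q_{\epsilon,\delta}(\ell):=\delta+\sup\{Q(X):|L(X)-\ell|<\delta,\ \mathbb P(X\ge-\delta)\ge\epsilon\}.
$$

**Lemma 4.6.** $Q_{\epsilon,\delta}\to Q_\epsilon$ pointwise as $\delta\downarrow0$. If $\tau_g(\epsilon)<\infty$, then $Q_{\epsilon,1}$ is bounded on $(\epsilon g(0),g(0)]$.

(The proof is in Appendix A. Each $Q_{\epsilon,\delta}$ is lower semicontinuous, so the lemma also shows that $Q_\epsilon$ is measurable.)

*Proof of the upper bound in Theorem 4.1.* Assume $\tau_g(\epsilon)<\infty$ and fix $\delta\le1/2$. Consider an iterate $x$ with error above $\epsilon$, and set $K:=Q_{\epsilon,\delta}(L(x))\ge\delta$. Since $W(x)\ge\epsilon g'(0)$, all small $\gamma$ give $s_0\le\delta$ and $2\gamma^2/K<\delta$, uniformly in $x$.

By Lemma 4.5, the risk drops by at least $\Delta:=(1-4\gamma)\gamma^2/(2K)$. On $[L(x)-\Delta,L(x)]$, the function $Q_{\epsilon,2\delta}$ is at least $K$. Every round but the last ends with risk above $\epsilon g(0)$, so summing over those rounds gives
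$$
(T_g(\gamma,\epsilon)-1)(1-4\gamma)\gamma^2\le2\int_{\epsilon g(0)}^{g(0)}Q_{\epsilon,2\delta}(\ell)\,d\ell .
$$
Take $\gamma\to0$ and then $\delta\to0$, using Lemma 4.6 and dominated convergence. ∎

### 4.2 Lower Bounds

A *schedule* is a path $Y$ through the origin of some $\mathbb R^N$ along which the risk strictly decreases. Its cost is
$$
\operatorname{cost}(Y):=2\int Q(Y)\,(-dL(Y)),
$$
integrated from the origin to the end of the path. The plan is to find a costly schedule and force boosting to follow it.

**Definition 4.7.** A schedule is *$\epsilon$-admissible* if it is a $C^2$ map $Y:[\ell_1,g(0)+c]\to\mathbb R^N$, with $c>0$ and $\ell_1<g(0)-c$, such that:

- $L(Y(\ell))=\ell$ and $Y(g(0))=0$;
- $Y(\ell)>0$ on a fixed set $S_+$ of mass above $\epsilon$ whenever $\ell<g(0)$;
- $Y(\ell)=0$ on a fixed set $S_0$ of mass above $2\epsilon$ whenever $\ell\ge g(0)-c$.

The set $S_0$ will supply errors at the start, and $S_+$ will supply them afterwards.

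**Lemma 4.8.** If $\epsilon<1/3$ and $\tau'<\tau_g(\epsilon)$, then some $\epsilon$-admissible schedule has cost above $\tau'$.

(The proof, in Appendix B, joins near-maximizers of $Q_\epsilon$.) The following result then completes the proof of Theorem 4.1.

**Proposition 4.9.** Let $Y$ be $\epsilon$-admissible and $\tau'<\operatorname{cost}(Y)$. For small $\gamma$, there is a way to supply binary weak learners of edge at least $\gamma$, on $\mathcal O(\gamma^{-3})$ examples, so that for $\lfloor\tau'/\gamma^2\rfloor$ rounds the error stays above $\epsilon$ under line search, and above $\epsilon/2$ under arbitrary steps.

*Proof.* Asymptotic notation refers to $\gamma\to0$ with $g$ and $Y$ fixed, and is uniform over rounds. Replicate all coordinates the same even number of times, so that $m=\Theta(\gamma^{-3})$, and group the examples of $S_0$ into pairs. Set $\theta:=\gamma^{1/4}$, and let $B$ be three times the maximum of $W/C$ along $Y$.

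The strategy proceeds in stages, each lasting at least one round. It maintains a parameter $\ell$, initially $g(0)$. Between stages, the tracking error $z:=x-Y(\ell)$ will satisfy
$$
\|z\|_\infty\le2\theta,\qquad\mathbb Ez^2\le3B\gamma. \tag{4.1}
$$
In particular, the entries of $x$ then lie in a fixed compact interval.

*(Choosing a weak learner.)* For a scalar $\nu$, define
$$
\bar a_i:=\begin{cases}-\operatorname{sign}(z_i)&\text{when }|z_i|\ge\theta,\\-z_i-\nu Y_i'(\ell)&\text{otherwise.}\end{cases}
$$
By (4.1), both $\mathbb E|z|$ and $\mathbb P(|z|\ge\theta)$ are $\mathcal O(\sqrt\gamma)$. Differentiating $L(Y(\ell))=\ell$ gives $\mathbb E[g'(Y)Y']=1$. Thus $e(\bar a,x)$ is affine in $\nu$, with slope $(1+o(1))/W(x)$ and intercept $\mathcal O(\sqrt\gamma)$. Choose $\nu=\mathcal O(\sqrt\gamma)$ to make this edge $\gamma+\gamma^2$. The entries in the second case are then $o(1)$.

Now round $\bar a$. While more than three entries are fractional, move those entries along a direction which preserves
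$$
\mathbb E[g'(x)\bar a],\qquad\mathbb E[z\bar a],\qquad\mathbb E[\bar a\,\mathbf 1_{S_+}],
$$
until one of them reaches $\pm1$. Round the remaining entries arbitrarily. The result is a binary vector $a$, and the three averages have changed by $\mathcal O(\gamma^3)$. Hence $e(a,x)\in[\gamma,\gamma+2\gamma^2]$.

Call the stage *early* if $\ell$ has never been below $g(0)-c$. In early stages, the two members of each pair in $S_0$ are kept at opposite values of $x$. Indeed, opposite values of $x$ give opposite entries of $\bar a$, and the rounding treats each such pair as one variable.

*(Controlling the step.)* Supply $a$. Thereafter, supply whichever of $\pm a$ has edge at least $\gamma$, for as long as one does. The stage ends when neither does. All iterates of the stage lie on the line $x+sa$.

Since $a$ is binary and $g'$ increases, $e(a,x+sa)$ is decreasing in $s$ on all of $\mathbb R$. Writing $W=W(x)$ and $C=C(x)$, for $s=\mathcal O(\gamma)$ this edge is $\gamma-sC/W+o(\gamma)$. So if the stage ends, its net step satisfies
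$$
0<\alpha\le(2+o(1))\gamma W/C\le B\gamma .
$$
The risk changes by $-\alpha\gamma W+\alpha^2C/2+o(\gamma^2)$, whence
$$
-\frac{(1+o(1))\gamma^2}{2Q(x)}\le L(x+\alpha a)-L(x)\le o(\gamma^2). \tag{4.2}
$$
Under line search, each stage is a single round.

*(Tracking.)* Replace $\ell$ by $\ell-\alpha\nu$. The new tracking error is $z+\alpha d$, where $d=a+\nu Y'(\ell)+\mathcal O(\gamma^2)$ and $\|d\|_\infty\le2$. Entries with $|z_i|\ge\theta$ move toward zero, so the first bound in (4.1) persists.

In both cases of the definition of $\bar a$, it holds that $z_i(\bar a_i+\nu Y_i')\le-z_i^2$. Therefore $\mathbb E[zd]\le-\mathbb Ez^2+\mathcal O(\gamma^2)$, and
$$
\mathbb E(z+\alpha d)^2\le(1-2\alpha)\,3B\gamma+\alpha\,(4B\gamma+\mathcal O(\gamma^2))\le3B\gamma .
$$

*(Counting stages.)* Let $F(\ell):=2\int_\ell^{g(0)}Q(Y(\ell'))\,d\ell'$. By (4.1), $L(x)=\ell+o(1)$ and $Q(x)=Q(Y(\ell))+o(1)$. So by (4.2), a stage increases $F(L(x))$ by at most $(1+o(1))\gamma^2$. Since $F(\ell_1)>\tau'$, the parameter $\ell$ stays bounded away from $\ell_1$ for $\lfloor\tau'/\gamma^2\rfloor+1$ stages. The right side of (4.2) shows that $\ell$ rises by only $o(1)$ over any stretch of these stages. Thus $\ell$ remains in the domain of $Y$.

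*(Counting errors.)* In an early stage, each pair in $S_0$ contains an error at every point of the line $x+sa$, so the error exceeds $\epsilon$.

In any other stage, $\ell\le g(0)-c/2$, and compactness with (4.1) gives $x>0$ on $S_+$. The error at $x$ again exceeds $\epsilon$. Moreover $\mathbb E[a\mathbf 1_{S_+}]=o(1)$, so each sign of $a$ occupies mass above $\epsilon/2$ within $S_+$. The error therefore exceeds $\epsilon/2$ along the whole line, which also covers a stage that never ends. ∎

### 4.3 Small Error

*Proof of Theorem 4.2.* Suppose $\kappa<\infty$. Since $Q\le\kappa/L$, Lemma 4.5 applies at every iterate with $K=\kappa/((1-2\gamma^2)L(x))$. Each round thus multiplies the risk by at most $1-(1-4\gamma)\gamma^2/(2\kappa)$, which gives the bound on $T_g$. Similarly, $Q_\epsilon(\ell)\le\kappa/\ell$ gives $\tau_g(\epsilon)\le2\kappa\ln(1/\epsilon)$.

For the reverse inequality, with $\kappa$ possibly infinite, fix any $X$ and a large $D$. Let $\ell$ lie between $D\epsilon$ and $\min\{L(X),g(0)\}/2$. Mix mass $q$ of $X$, mass $\epsilon$ at $0$, and the remaining mass at $-s$, choosing $q$ to make the risk $\ell$. As $s\to\infty$, $q$ tends to $q_0:=(\ell-\epsilon g(0))/L(X)$. Consequently
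$$
Q_\epsilon(\ell)\ge\frac{q_0C(X)}{(q_0W(X)+\epsilon g'(0))^2}=\frac{1-\mathcal O(1/D)}\ell\cdot\frac{L(X)C(X)}{W(X)^2}.
$$
Integrate over $\ell$, take $\epsilon\to0$ and then $D\to\infty$, and maximize over $X$. ∎

## 5 Best Weak Learners

The weak learners of Section 4.2 were chosen adversarially, and one might hope that exact selection rescues other losses. It changes the leading constant by at most a factor of four, and never to the optimal value.

**Theorem 5.1.** Define
$$
\kappa^{\rm best}(g):=\liminf_{\epsilon\to0}\ \liminf_{\gamma\to0}\ \frac{\gamma^2\,T^{\rm best}_g(\gamma,\epsilon)}{2\ln(1/\epsilon)} .
$$
Then $(2+\kappa(g))/4\le\kappa^{\rm best}(g)\le\kappa(g)$. Moreover, $\kappa^{\rm best}(g)>1$ unless $g$ is exponential.

The construction adds a small zigzag to a schedule. Each column gets half of its edge from the schedule, and the other half from undoing the previous zigzag. The second half is available only in the intended round. If the schedule obeys a speed limit, this suffices to determine the order of selection.

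**Proposition 5.2.** Let $Y:[0,U]\to\mathbb R^N$ have $Y(0)=0$ and 1-Lipschitz coordinates. Suppose $-\frac d{du}L(Y(u))\ge pW(Y(u))$ almost everywhere for some $p>1/2$, and $Y\equiv0$ on a set of mass above $4\epsilon$. Then
$$
\liminf_{\gamma\to0}\gamma^2\,T^{\rm best}_g(\gamma,\epsilon)\ge\operatorname{cost}(Y).
$$

*Proof.* Fix $\delta>0$ with $1+\delta<2p$, and let $\tilde\gamma:=(1+\delta)\gamma$. Write $Y_t:=Y(u_t)$, $W_t:=W(Y_t)$, and $C_t:=C(Y_t)$, where $u_0=0$ and $u_{t+1}$ is defined by
$$
L(Y_t)-L(Y_{t+1})=\Delta_t:=\tilde\gamma^2W_t^2/(2C_t).
$$
Let $u_n$ be the last point which fits in $[0,U]$. Then $n\tilde\gamma^2=\sum_{t<n}2Q(Y_t)\Delta_t$ is a Riemann sum converging to $\operatorname{cost}(Y)$. The speed limit gives
$$
\|Y_{t+1}-Y_t\|_\infty\le u_{t+1}-u_t\le(1+o(1))\frac{\Delta_t}{pW_t}=\mathcal O(\gamma^2). \tag{5.1}
$$
In particular, $\mathbb E[g'(x)(Y_{t+1}-Y_t)]=-(1+o(1))\Delta_t$ whenever $\|x-Y_t\|_\infty=\mathcal O(\gamma)$.

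*(The sample.)* Take pairwise independent uniform signs $\sigma_*,\sigma_0,\dots,\sigma_n$ on a space $\Omega$ of $\mathcal O(n)$ points, for instance from a Hadamard matrix. The sample consists of two copies of $[N]\times\{0,1\}\times\Omega$, called main and auxiliary. Expectations in the next step are over the main copy. On a main example $(i,\pi,\omega)$, set $\zeta_t:=\sigma_t(\omega)\mathbf 1[t+\pi\text{ is even}]$.

*(The trajectory.)* For $0\le t\le n$, let $x_t$ equal $Y_t+z_t\zeta_t$ on the main copy and $-\alpha_0$ on the auxiliary copy. The scalars $z_t$ and $\alpha_0$ are chosen as follows.

Set $z_0:=\tilde\gamma W_0/C_0$. For $t\ge1$ and $z_t=\mathcal O(\gamma)$, pairwise independence gives
$$
\mathbb E[g'(x_t)(x_t-x_{t-1})]=(1+o(1))z_t^2C_t/2-(1+o(1))\Delta_{t-1}.
$$
By the intermediate value theorem, this vanishes for some $z_t=(1+o(1))\tilde\gamma W_t/C_t$. Finally choose $\alpha_0\ge1$ with
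$$
\alpha_0g'(-\alpha_0)=\mathbb E[g'(z_0\zeta_0)z_0\zeta_0]=\Theta(\gamma^2).
$$
This is possible for small $\gamma$, since $sg'(-s)\le2g(-s/2)\to0$. The auxiliary examples then have weight $\mathcal O(\gamma^2)$.

*(The matrix.)* The columns are
$$
a_0:=\frac{x_0}{\alpha_0},\qquad a_t:=\frac{x_t-x_{t-1}}{\|x_t-x_{t-1}\|_\infty}\quad(1\le t\le n),\qquad a_\pm:=-\gamma\pm(1-\gamma)\sigma_* .
$$
The last two average to the constant $-\gamma$, so the weak learning rate is at least $\gamma$.

Exactly one of $\zeta_t,\zeta_{t-1}$ is nonzero on each main example, so $\|x_t-x_{t-1}\|_\infty=(1+o(1))z_t$. By (5.1), the part of $a_t$ coming from $Y_t-Y_{t-1}$ has entries of magnitude at most $(1+o(1))\tilde\gamma/(2p)<\gamma$.

*(The edges.)* At the origin, $a_0$ has edge $1/2$, and all other edges have magnitude at most $\gamma$. At $x_t$ with $t<n$, the weights are uncorrelated with $\sigma_*$ and with every $\zeta_s$ for $s\ne t$. Consequently:

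- $a_t$ has edge $0$, by the choice of scalars;
- $a_{t+1}$ has edge $(1+o(1))(\Delta_t+z_t^2C_t/2)/(z_tW_t)=(1+o(1))\tilde\gamma>\gamma$;
- $a_\pm$ have edge $\gamma$;
- every other column has edge of magnitude below $\gamma$.

So Boost selects $a_0,a_1,\dots,a_n$ in order, without ties. Since $e(a_t,x_t)=0$, line search visits $x_0,\dots,x_n$. At each of these points, at least half of the main examples with $Y\equiv0$ are errors, so the error exceeds $\epsilon$. Take $\gamma\to0$ and then $\delta\to0$. ∎

It remains to find costly schedules within the speed limit. The following one holds just under half of the weight still, in an unfavorable distribution $X$, while the rest falls at unit speed. For $b>0$, define
$$
j_b(x):=\int_0^\infty e^{bs}g''(x-s)\,ds\in(0,\infty].
$$

**Lemma 5.3.** If $\mathbb Ej_b(X)>2W(X)$, then $\displaystyle\kappa^{\rm best}(g)\ge\frac12+\frac{C(X)}{4bW(X)}$.

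*Proof.* After a small perturbation, assume $X$ has rational masses and an atom at $0$. Let $k(s):=\mathbb Eg''(X-s)/W(X)$, a probability density on $[0,\infty)$. For every $p>1/2$ close enough to $1/2$, there is $D$ with
$$
(1-p)\int_0^De^{bs}k(s)\,ds>1. \tag{5.2}
$$

First describe the schedule as a random path. Mass $1-M_0$ falls from $0$ at unit speed. The remaining mass $M_0$ moves linearly to the distribution of $X$ by time $u_0:=1+\max|X|$. Each of its points then waits until an independent release time $V$, after which it falls at unit speed.

Choose a rational $M_0$ so small that $-dL/du>pW$ through time $u_0$, with the falling mass holding more than a fraction $p$ of the weight. Release nothing until the time $u_1>u_0$ at which this fraction has dropped to $p$.

Let $M(u)$ be the unreleased mass, so $M=M_0$ on $(-\infty,u_1]$. Since $g'(x-d)=\int_d^\infty g''(x-s)\,ds$, for $u\ge u_1$ the total weight is
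$$
W(Y(u))=(1-M_0)g'(-u)+W(X)\int_0^\infty k(s)M(u-s)\,ds .
$$
Choose the law of $V$ so that the falling mass keeps exactly a fraction $p$ of the weight:
$$
M(u)=(1-p)\,W(Y(u))/W(X)\qquad(u\ge u_1). \tag{5.3}
$$
Such an $M$ exists. The right side of (5.3) defines a contraction, with factor $1-p$, on the continuous nonincreasing nonnegative functions equal to $M_0$ up to $u_1$. Letting $u\to\infty$ in (5.3) shows $M(u)\to0$.

Next, pick $c>0$ with $M(u)>ce^{-bu}$ on $[u_1-D,u_1]$. At a first later time of equality, (5.2) and (5.3) would give $M(u)>ce^{-bu}$, a contradiction. So this inequality holds for all $u\ge u_1$.

After time $u_1$, the risk satisfies $-dL=pW\,du$. The waiting mass has curvature $M(u)C(X)$, and the falling mass has curvature $-dW/du$. By (5.3), stopping at time $U$ gives
$$
\operatorname{cost}(Y)\ge2p(1-p)\frac{C(X)}{W(X)}(U-u_1)+2p\ln\frac{M_0}{M(U)} .
$$
For small $\epsilon$, choose $U$ with $M(U)\mathbb P(X=0)=5\epsilon$. Then $Y\equiv0$ on mass $5\epsilon$, and $bU\ge\ln(1/\epsilon)-\mathcal O(1)$. Thus
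$$
\operatorname{cost}(Y)\ge2\left(p+p(1-p)\frac{C(X)}{bW(X)}\right)\ln(1/\epsilon)-\mathcal O(1).
$$

To obtain a finite schedule, approximate the distribution function of $V$ uniformly by one with finitely many atoms of rational mass. On $[0,U]$, the quantities $W$, $C$, and $dL/du$ are averages of functions of $V$ with uniformly bounded variation, so they change arbitrarily little. Proposition 5.2 therefore applies. Take $\epsilon\to0$ and then $p\downarrow1/2$. ∎

The bound in Lemma 5.3 exceeds one when $C(X)>2bW(X)$. Only exponentials prevent this.

**Lemma 5.4.** If $g$ is not exponential, then some $X$ and $b>0$ satisfy both $\mathbb Ej_b(X)>2W(X)$ and $C(X)>2bW(X)$.

(The proof, in Appendix C, is a separation argument like that of Theorem 3.2.)

*Proof of Theorem 5.1.* The upper bound follows from Theorem 4.2. Since $e^{bs}>1+bs$ for $s>0$, it holds that $j_b>g'+bg$. Lemma 5.3 therefore applies to every $X$ with $b=W(X)/L(X)$, giving $\kappa^{\rm best}\ge1/2+\kappa/4$. The final claim combines Lemmas 5.3 and 5.4. ∎

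## 6 Optimal Losses

The two questions of the introduction can now be answered in all three models.

**Theorem 6.1.** Let $g\in\mathbb G_0$, and let $T$ be any one of $T_g$, $T^{\rm any}_g$, and $T^{\rm best}_g$. These three statements are equivalent:

1. $T(\gamma,\epsilon)=\mathcal O(\ln(1/\epsilon)/\gamma^2)$ uniformly over $\gamma,\epsilon\in(0,1/8]$;
2. $\rho(g)<\infty$;
3. $g\le\beta g'$ and $g''\le\eta g$ on all of $\mathbb R$, for some constants $\beta,\eta$.

Furthermore,
$$
\liminf_{\epsilon\to0}\ \liminf_{\gamma\to0}\ \frac{\gamma^2\,T(\gamma,\epsilon)}{2\ln(1/\epsilon)}\le1
$$
if and only if $g$ is exponential.

*Proof.* By Theorem 3.2, statements 2 and 3 are each equivalent to $\kappa(g)<\infty$. This implies statement 1 by Theorem 4.2.

For $T_g$ and $T^{\rm any}_g$, Theorems 4.1 and 4.2 show that the displayed limit equals $\kappa(g)$. For $T^{\rm best}_g$, Theorem 5.1 shows that it is finite only if $\kappa(g)$ is finite, and at most one exactly when $g$ is exponential. Theorem 3.2 finishes the proof. ∎

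This does not conflict with the linear rate of Telgarsky (2012) on each fixed instance. It shows that, unless the two inequalities hold globally, no analysis can remove the sample size from the constant in that rate.

**Remark 6.2.** Tuning the loss to $\epsilon$ gains almost nothing. Place mass $\epsilon$ at $0$ and mass $1-\epsilon$ at $-s$, and let $v:=(1-\epsilon)g'(-s)$. Then $W=v+\epsilon g'(0)$, $-dL=v\,ds$, and $C\ge-dv/ds$. So every $g\in\mathbb G_0$ has
$$
\tau_g(\epsilon)\ge2\int_0^{(1-\epsilon)g'(0)}\frac{v\,dv}{(v+\epsilon g'(0))^2}\ge2\ln(1/\epsilon)-2,
$$
whereas exponentials have $\tau_g(\epsilon)=2\ln(1/\epsilon)$. By comparison, the binomial tail bound for boost-by-majority (Freund, 1995) gives $2\ln(1/\epsilon)-\ln\ln(1/\epsilon)+\mathcal O(1)$ in the same limit. No loss in $\mathbb G_0$ matches this second-order term.

Two limitations remain. All lower bounds here take $\gamma\to0$ before $\epsilon\to0$, so they do not determine the error exponent at a fixed edge. Also, Theorem 5.1 uses real-valued weak learners, and locates $\kappa^{\rm best}$ only within a factor of four.

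## Appendix A. Proof of Lemma 4.6

Clearly $Q_{\epsilon,\delta}\ge Q_\epsilon$. Fix $\ell>\epsilon g(0)$, and let $X_n$ satisfy $L(X_n)\to\ell$ and $\mathbb P(X_n\ge-\delta_n)\ge\epsilon$, with $\delta_n\to0$. Raise all values in $[-\delta_n,0)$ to $0$. This multiplies $L$, $W$, and $C$ by $1+o(1)$, since $g,g',g''$ are continuous and positive at $0$.

Fix two laws with error at least $\epsilon$ and risks on either side of $\ell$. Mixing in a fraction $o(1)$ of one of them makes the risk exactly $\ell$. This retains a fraction $1-o(1)$ of $C$, and changes $W\ge\epsilon g'(0)$ by a factor $1+o(1)$. Hence $\limsup_nQ(X_n)\le Q_\epsilon(\ell)$, which proves the convergence.

If $\tau_g(\epsilon)<\infty$, then $Q_\epsilon(\ell_0)<\infty$ for some $\ell_0$. Choose $t\in(0,1-\epsilon)$ with $t(g(0)+1)+\epsilon g(0)<\ell_0$. Let $X$ have $L(X)\le g(0)+1$ and $\mathbb P(X\ge-1)\ge\epsilon$.

Form $X'$ from mass $t$ of $X$, mass $\epsilon$ at $0$, and the remaining mass at the point which makes $L(X')=\ell_0$. That point is bounded above independently of $X$. Thus $C(X')\ge tC(X)$, and $W(X')\le W(X)+\mathcal O(1)=\mathcal O(W(X))$ because $W(X)\ge\epsilon g'(-1)$. It follows that $Q(X)=\mathcal O(Q_\epsilon(\ell_0))$, uniformly in $X$. ∎

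## Appendix B. Proof of Lemma 4.8

Represent random variables by step functions on $[0,1]$. For rational $\epsilon'\in(\epsilon,1/3)$, put $S_+:=[0,\epsilon']$. Let $\mathcal Y$ contain the step functions with rational breakpoints which are positive on $S_+$.

Given a step function $y$ and $\ell>\int_{S_+}g(y)$, let $y^\ell$ be obtained by adding to $y$, outside $S_+$, the unique constant which makes the risk $\ell$. Define $q_{\epsilon'}(\ell):=\sup_{y\in\mathcal Y}Q(y^\ell)$, with value $0$ if no $y^\ell$ is defined.

Take any $X$ feasible for $Q_\epsilon(\ell)$, written as a nonincreasing step function. As $\epsilon'\downarrow\epsilon$, it is a limit in measure of uniformly bounded members of $\mathcal Y$, whose correcting constants tend to zero. So $\liminf_{\epsilon'\downarrow\epsilon}q_{\epsilon'}\ge Q_\epsilon$. By Fatou's lemma, $\epsilon'$ can be fixed with $2\int_{\epsilon g(0)}^{g(0)}q_{\epsilon'}>\tau'$.

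Each function $\ell\mapsto Q(y^\ell)$ is continuous on an open half-line. Monotone convergence along dyadic partitions therefore gives a partition of some $[\ell_1,g(0)]$ into finitely many intervals $I_j$, together with $y_j\in\mathcal Y$, such that $y_j^\ell$ is defined on the closure of $I_j$ and
$$
2\sum_j\int_{I_j}Q(y_j^\ell)\,d\ell>\tau' .
$$

For $\ell$ near $g(0)$, define one more step function $y_{\rm top}(\ell)$. It equals $g(0)-\ell$ on $S_+$, zero on $S_0:=(\epsilon',3\epsilon']$, and elsewhere the constant which makes the risk $\ell$. Note that $y_{\rm top}(g(0))=0$.

For small $c$, let $y(\ell)$ equal $y_{\rm top}(\ell)$ when $|\ell-g(0)|\le c$, and $y_j$ on the rest of $I_j$. Replace each jump by smoothly varying convex combinations over a short interval, leaving the part with $\ell\ge g(0)-c$ unchanged. These combinations remain positive on $S_+$, and convexity of $g$ preserves $\int_{S_+}g(y(\ell))<\ell$.

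Set $Y(\ell):=y(\ell)^\ell$. This path is $C^2$ by the implicit function theorem. Its finitely many breakpoints are rational, so it may be regarded as a path in some $\mathbb R^N$. It is $\epsilon$-admissible. Since $Q\ge0$, its cost exceeds $\tau'$ once $c$ and the smoothing intervals are small enough. ∎

## Appendix C. Proof of Lemma 5.4

Suppose there is no such pair $(X,b)$. Let $b_*:=\sup g''/(2g')\in(0,\infty]$, fix $b\in(0,b_*)$, and put
$$
u:=j_b-2g',\qquad v:=g''-2bg'.
$$
Choose $x_0$ and $b'>b$ with $g''(x_0)>2b'g'(x_0)$. The supposition, applied to the constant $x_0$, gives $j_{b'}(x_0)\le2g'(x_0)$. Hence $u(x_0)<0$.

In particular, $j_b(x)=e^{bx}\int_{-\infty}^xe^{-by}g''(y)\,dy$ is finite everywhere, and $j_b'=g''+bj_b$. Define the positive function $H:=e^{-2bx}(j_b-g')$. Differentiating gives
$$
u'=bu-v,\qquad H'=-be^{-2bx}u .
$$

The next step is to show $u\le0$. By supposition, the convex hull of the curve $(u,v)$ misses the open positive quadrant. So $pu+qv\le0$ for some $p,q\ge0$, not both zero. If $q=0$, then $u\le0$ as claimed.

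Otherwise $u'\ge\mu u$ with $\mu:=b+p/q$, so $e^{-\mu x}u$ is nondecreasing. Suppose $u$ is positive somewhere. Then for some $c>0$, it holds that $u\ge ce^{\mu x}$ for all large $x$, and $u\le-ce^{\mu x}$ for all $x\le x_0$. There are two cases.

- If $\mu\ge2b$, then $H'\le-bc$ for all large $x$.
- If $\mu\le2b$, then $H'\ge bc$ for all sufficiently negative $x$.

Either case contradicts $H>0$.

Thus $j_b\le2g'$ for every $b<b_*$. By monotone convergence, $b_*$ is finite and $j_{b_*}\le2g'$. On the other hand, $g''\le2b_*g'$ gives $g'(x-s)\ge e^{-2b_*s}g'(x)$ for $s\ge0$, so by Tonelli's theorem
$$
j_{b_*}(x)=g'(x)+b_*\int_0^\infty e^{b_*s}g'(x-s)\,ds\ge2g'(x).
$$
Equality must hold, which forces $g'(x-s)=e^{-2b_*s}g'(x)$ for all $x$ and all $s\ge0$. Since $g(-\infty)=0$, the loss is exponential. ∎
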